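# Online Learning with Torn Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quanrud and Khashabi showed that mirror descent has regret $O(\sqrt D)$ in any norm when $T$ gradients arrive with total delay $D$. Their algorithm needs no time stamps, but each gradient must arrive whole. We determine the cost of dropping this assumption, so that gradients are split into shards whose pieces arrive separately and without time stamps. Assume $D\ge 2T$, and cap all rates below at $T$.

For every norm and every choice of shards, the optimal form of the mirror descent bound has $\kappa D$ in place of $D$, where $\kappa$ is the unconditional constant of the shards. The lower bound holds for all algorithms, and already for a known schedule with at most one round of extra delay. For $n\times n$ matrices in the nuclear-norm ball, with gradients of spectral norm at most 1, the best partition of the entries into shards of size at most $m\le n$ has minimax regret $\Theta\big((n/m)^{1/4}\sqrt{D\log 2m}\big)$. In the Euclidean norm, with coordinatewise delays at most $d$, lazy gradient descent keeps its $O(\sqrt{dT})$ bound. Greedy gradient descent, with the best fixed step size for $d$ and $T$, has worst-case regret $\Theta(\sqrt{dT}\log d)$ over domains of constant diameter, for $8\le d\le T$.

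## 1 Introduction

Suppose that a large parameter matrix is spread over several servers. Each request produces a gradient, and each server collects its own part of that gradient. The servers report at slightly different times, so the learner's running total contains some parts of the recent gradients and lacks others. We say that these gradients are *torn*. If no server is ever more than one round behind, one might expect to lose about as much as from one round of ordinary delay.

Ordinary delays are well understood. Quanrud and Khashabi [1, Theorem A.5] proved that `online-mirror-descent`, applying each gradient as it arrives, has regret $O(\sqrt D)$ for any norm and any strongly convex regularizer of bounded range. The dependence on $D$ is optimal [2], so we look for room in the hypotheses. Their algorithm uses only the running total of the feedback, and it can be run unchanged on torn gradients. Their Appendix B suggests transactional memory for serving concurrent requests. We ask how much atomicity the guarantee of their Appendix A needs. The answer depends on the norm.

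**The model** In each round $t\in[T]$, the learner picks $x_t$ in a compact convex set $K\subseteq\mathbb R^n$ and pays $f_t(x_t)$ for a convex function $f_t$. Let $g_t$ be a subgradient of $f_t$ at $x_t$. The regret is $\sum_t f_t(x_t)-\min_{y\in K}\sum_t f_t(y)$.

A *layout* is a direct sum decomposition of $\mathbb R^n$ into subspaces called *shards*, with associated projections $P_1,P_2,\dots$ summing to the identity. The basic example is a partition of the coordinates. The *piece* $P_ig_t$ has its own delay $d_{t,i}\ge1$ and arrives at the end of round $t+d_{t,i}-1$. Anything still outstanding arrives at the end of round $T$. We charge each gradient for its slowest piece:
$$d_t=\max_i d_{t,i},\qquad D=\sum_{t=1}^T d_t .$$

At the end of a round, the learner sees the unordered multiset of pieces arriving in each shard, and nothing else. Our algorithms use only the sum $h_t$ of the pieces arriving in round $t$. Our lower bounds let the learner randomize, inspect the individual pieces, and know all delays in advance.

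With a single shard, this is the setting of [1]. The absence of time stamps is essential: a learner told the origin of every piece could reassemble the gradients and apply [1].

**Results** The first two results assume $D\ge2T$, and all rates are capped at $T$.

1. *Every norm (Section 2).* Tearing multiplies the mirror descent bound by $\sqrt\kappa$, where $\kappa$ is the unconditional constant of the layout. For every norm and layout, there is a domain on which no algorithm does better, up to an absolute constant.
2. *Matrices (Section 3).* On the nuclear-norm ball, with gradients of spectral norm at most 1, entrywise tearing changes the regret from $O(\sqrt{D\log 2n})$ to $\Theta(n^{1/4}\sqrt D)$. No change of basis improves this order. We also find the tight trade-off between regret and the number of entries that are delivered atomically.
3. *Lazy and greedy projections (Section 4).* For whole gradients, [1] gives the same bound for both forms of gradient descent. For gradients torn along coordinates, with delays at most $d$, the greedy form with a fixed step size loses a factor $\Theta(\log d)$ in the worst case. The lazy form loses nothing.

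**Related work** Later analyses of delayed learning give adaptive, optimistic and multi-agent guarantees [3, 4, 5, 6, 7]. In these works a gradient arrives whole. Coordinatewise staleness is classical in parallel computation [8] and is central to lock-free optimization [9]. The closest positive results concern asynchronous dual averaging for stochastic problems, by Duchi, Jordan and McMahan [10] and by Joulani, György and Szepesvári [11], who also treat exponential weights. Arm-dependent delays [12] and composite anonymous feedback [13] are related models for experts and bandits. We know of no earlier lower bound showing that the cost of tearing depends on the norm.

Several ingredients are borrowed. The upper bound in Section 2 is a routine stability argument, and a bound of this form also follows from the analysis of inexact hints in [5]. The new part there is the lower bound. Gordon and Lewis [14] showed that the spectral norm has no good unconditional basis, and Proposition 3.3 adapts that kind of averaging argument to shards. Power regularizers for matrices appear in [15], and Lemma 3.2 is a relative of estimates for the noncommutative Mazur map [16]. Lazy and greedy updates have been separated for varying step sizes [17] and, in the opposite direction, for dynamic regret [18]. Section 4 concerns a fixed step size and a fixed comparator.

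## 2 Mirror descent with torn subgradients

**Sign changes** Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and fix a layout. A *sign change* is a map $U=\sum_i\varepsilon_iP_i$ with $\varepsilon_i\in\{\pm1\}$. The *unconditional constant* is
$$\kappa=\max_U\ \max_{\|g\|_*\le1}\|Ug\|_*\ \ge 1 .$$
For a set $A$ of shards, the projection $P_A=\sum_{i\in A}P_i$ equals $(I+U)/2$ for some sign change $U$. Hence $\|P_Ag\|_*\le\kappa\|g\|_*$.

*Example 2.1.* For any $L_p$-norm and any partition of the coordinates, $\kappa=1$. This covers the two examples in the appendix of [1], lazy gradient descent and expert selection.

**Standard tools** Let $\varphi$ be a closed convex function with domain $K$, and let $\bar\varphi$ be its Fenchel conjugate. We call $\varphi$ *$\sigma$-strongly convex* if $\varphi(y)\ge\varphi(x)+\langle \bar x,y-x\rangle+\frac\sigma2\|y-x\|^2$ whenever $\bar x\in\partial\varphi(x)$. In that case
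$$\nabla\bar\varphi(\theta)=\arg\max_{x\in K}\{\langle\theta,x\rangle-\varphi(x)\}$$
is $\sigma^{-1}$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$ [19, Lemma 2.19].

We also use Khintchine's inequality. For vectors $v_j$ in a Euclidean space and independent uniform signs $s_j$,
$$\mathbf E\Big\|\sum_j s_jv_j\Big\|_2\ \ge\ \Big(\frac13\sum_j\|v_j\|_2^2\Big)^{1/2}.\tag{1}$$
This follows from Hölder's inequality, because the fourth moment of the norm is at most three times the square of its second moment.

**Mirror descent in the torn setting** The algorithm `online-mirror-descent` plays
$$x_t=\nabla\bar\varphi\Big(-\eta\sum_{s<t}h_s\Big).$$

**Theorem 2.2.** *Fix a norm and a layout with unconditional constant $\kappa$.*

*(a) If $\varphi$ is $\sigma$-strongly convex and $\|g_t\|_*\le L$ for all $t$, then `online-mirror-descent` satisfies, for all $y\in K$,*
$$\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^Tf_t(y)\le\frac{\varphi(y)-\varphi(x_1)}\eta+\frac{\eta\,\kappa L^2D}{\sigma}.$$

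*(b) There is a point $y_0$ with $\|y_0\|=1$ for which the following holds. Let $T\ge2$ and $D\ge2T$, and let $K$ contain $\pm y_0$. For every algorithm there is a sequence of linear losses with $\|g_t\|_*\le1$ and total delay at most $D$ on which its expected regret is at least*
$$\tfrac1{45}\min\{T,\sqrt{\kappa D}\}.$$
*The delays are at most $D/T$ and may be announced in advance.*

To compare the two parts, let $K$ be the segment from $-Ry_0$ to $Ry_0$ and let $\varphi(\alpha y_0)=\sigma\alpha^2/2$. Part (a), with the best $\eta$, gives regret at most $LR\sqrt{2\kappa D}$. After scaling, part (b) matches this up to an absolute constant whenever $\kappa D\le T^2$. Thus, over a family of norms and layouts, the bound of [1] survives tearing if and only if $\kappa$ stays bounded.

*Proof of Theorem 2.2(a).* Let $\tilde x_t=\nabla\bar\varphi(-\eta\sum_{s\le t}g_s)$. The be-the-leader inequality [20; 19, Lemma 2.3] gives $\sum_t\langle g_t,\tilde x_t-y\rangle\le(\varphi(y)-\varphi(x_1))/\eta$. By convexity,
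$$\sum_t\big(f_t(x_t)-f_t(y)\big)\le\frac{\varphi(y)-\varphi(x_1)}\eta+L\sum_t\|x_t-\tilde x_t\|.\tag2$$
The dual points defining $x_t$ and $\tilde x_t$ differ by $\eta E_t$, where
$$E_t=\sum_{s\le t}g_s-\sum_{s<t}h_s=\sum_{s:\ s\le t<s+d_s}P_{A(s,t)}\,g_s\tag3$$
and $A(s,t)$ is the set of shards in which $g_s$ is still missing when $x_t$ is chosen. Each term has dual norm at most $\kappa L$, and there are $D$ terms over all $t$. The Lipschitz property of $\nabla\bar\varphi$ finishes the proof. ∎

**Hiding a drift** For the lower bound, we want a delay of $d$ to act like a delay of $\kappa d$. Suppose $w$ is a unit vector and $Uw$ is very short. The vectors $w+Uw$ and $w-Uw$ are then close together, although they lie in complementary sets of shards. The adversary moves the true running total back and forth between growing multiples of these two vectors. Whenever a shard reports, the total lies in the other shards.

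**Lemma 2.3.** *Let $U$ be a sign change, let $\lambda\ge1$, and let $T,d\ge2$ be integers. There are a fixed schedule with delays at most $d$ and positive integers $\ell,N$ with*
$$\ell\ge\tfrac19\min\{\lambda d,T\},\qquad \ell N\ge T/4,$$
*that have the following property. Suppose $w_1,\dots,w_N$ satisfy $\|w_j\|_*\le1$ and $\|Uw_j\|_*\le1/\lambda$. Then there is a random sequence of linear losses with $\|g_t\|_*\le 1$, independent of the learner, on which every algorithm has expected regret*
$$\frac\ell3\ \mathbf E\max_{y\in K}\sum_{j=1}^Ns_j\langle w_j,y\rangle ,$$
*where the $s_j$ are independent uniform signs.*

*Proof.* Let $\tau=\lfloor\min\{d,T\}/2\rfloor$, and let $M$ be the largest odd integer that is at most $\min\{\lambda,\,T/\tau-1\}$. Put
$$\ell=M\tau,\qquad N=\Big\lfloor \frac T{(M+1)\tau}\Big\rfloor\ge 1.$$
We have $\tau\ge\min\{d,T\}/3$ and $M\ge\frac13\min\{\lambda,T/(2\tau)\}$, which gives the bound on $\ell$. Also $N\ge T/(2(M+1)\tau)\ge T/(4\ell)$.

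Group the rounds into *steps* of $\tau$ rounds, and write $U=\sum_i\varepsilon_iP_i$. Shards with $\varepsilon_i=1$ deliver all outstanding pieces at the end of each even step. The other shards do so at the end of each odd step. Every delay is at most $2\tau\le d$.

Form $N$ *phases* of $M+1$ steps each, and give any remaining rounds zero loss. Since $M+1$ is even, every phase has the same schedule. Consider a phase with vector $w$ and random sign $s$. Define $u_{-1}=0$ and
$$u_j=\frac j3\big(w-(-1)^jUw\big)\quad(0\le j<M),\qquad u_M=u_{M+1}=\frac M3\,w .$$
In every round of step $j\in[M+1]$, the gradient is $s(u_j-u_{j-1})$. Its dual norm is at most $\frac13(\|w\|_*+2M\|Uw\|_*)\le1$.

Let shard $i$ deliver at the end of step $j<M$. Then $\varepsilon_i=(-1)^j$, so $P_iu_j=P_iu_{j-2}=0$. If $j=1$, the shard delivers only zeros. Otherwise it delivers $\tau$ copies of $sP_iu_{j-1}$ and $\tau$ copies of $-sP_iu_{j-1}$. In both cases the multiset does not depend on $s$.

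The learner's points in steps $1,\dots,M$ are therefore independent of $s$, and its expected loss in these steps is zero. Step $M+1$ has zero loss. Meanwhile, the gradients of the phase sum to $\tau su_M=\ell sw/3$. Summing over the phases and using the symmetry of the signs gives the stated regret. ∎

*Proof of Theorem 2.2(b).* Choose $U$ and $g$ with $\|g\|_*=1$ and $\|Ug\|_*=\kappa$, and set $w=Ug/\kappa$. Since $U^2=I$, we have $\|w\|_*=1$ and $\|Uw\|_*=1/\kappa$. Choose $y_0$ with $\|y_0\|=\langle w,y_0\rangle=1$.

Apply Lemma 2.3 with $\lambda=\kappa$, $d=\lfloor D/T\rfloor\ge D/(2T)$, and every $w_j=w$. By (1), the expected regret is at least
$$\frac\ell3\sqrt{\frac N3}\ \ge\ \frac13\sqrt{\frac{\ell T}{12}}\ \ge\ \frac1{45}\min\{T,\sqrt{\kappa D}\}.$$
For any given algorithm, some fixed choice of the signs attains at least this average. ∎

*Example 2.4.* Let $n\ge2$ be a power of two and let $H$ be a symmetric $n\times n$ Hadamard matrix. Store the entries where $H$ is $+1$ on one server and the remaining entries on another. Let $w$ be the matrix with all entries $1/n$. Its spectral norm is 1, while $Uw=H/n$ has spectral norm $1/\sqrt n$.

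Let $K$ be the set of positive semidefinite matrices of trace one. Then $\max_{y\in K}\langle Rw,y\rangle=\max\{R,0\}$ for real $R$. Lemma 2.3 with $d=2$ shows that every algorithm has regret $\Omega(\min\{T,n^{1/4}\sqrt T\})$ if the two servers report in alternate rounds. If they instead report together in every second round, matrix exponential weights has regret $O(\sqrt{T\log n})$, by [1] and the strong convexity of the negative von Neumann entropy [21].

## 3 How large must a transaction be?

Example 2.4 uses a poorly chosen layout. Now suppose that the system can deliver $m$ numbers atomically and that we may design the layout.

For a matrix $g$, let $\|g\|_p$ be the $L_p$-norm of its singular values. Thus $p=1,2,\infty$ give the nuclear, Frobenius and spectral norms. In this section,
$$K=\{x\in\mathbb R^{n\times n}:\|x\|_1\le1\}\qquad\text{and}\qquad\|g_t\|_\infty\le1.$$

**Row segments** Cut the columns into $k=\lceil n/m\rceil$ strips of width at most $m$. In the *row-segment layout*, a shard is the intersection of one row with one strip.

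**Theorem 3.1.** *Let $1\le m\le n$, $T\ge2$ and $D\ge2T$, and put*
$$\rho=\min\Big\{T,\ (n/m)^{1/4}\sqrt{D\log 2m}\Big\}.$$

*(a) With the row-segment layout, mirror descent with a suitable regularizer and step size has regret $O(\rho)$ whenever the total delay is at most $D$.*

*(b) With any partition of the entries into shards of size at most $m$, every algorithm has expected regret $\Omega(\rho)$ on some sequence of linear losses with total delay at most $D$.*

At $m=n$, atomic rows already recover the $O(\sqrt{D\log 2n})$ bound for whole gradients. At $m=1$, the rate is $n^{1/4}\sqrt D$, with no logarithm. Applying Theorem 2.2(a) with an entropic regularizer would give $\log 2n$ in place of $\log 2m$, so the upper bound needs a different mirror map.

**A power regularizer** Let $\mathcal Z$ be the set of positive semidefinite $2n\times2n$ matrices of trace one, and let $p\ge2$ be an integer. On $\mathcal Z$, define
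$$\varphi(Z)=\frac p{p+1}\operatorname{tr}Z^{1+1/p}\in[0,1].$$
For symmetric $\Theta$, the maximizer of $\langle\Theta,Z\rangle-\varphi(Z)$ is
$$Z(\Theta)=(\Theta-cI)_+^{\,p},$$
where $c=c(\Theta)$ is the unique number making the trace one. Indeed, at this point the gradient $\Theta-Z^{1/p}$ of the objective is at most $cI$, with equality on the range of $Z$.

**Lemma 3.2.** *For all symmetric $\Theta$ and $\Theta'$,*
$$\|Z(\Theta)-Z(\Theta')\|_1\le2(p+2)\,\|\Theta-\Theta'\|_p .$$

*Proof.* Let $A=\Theta-cI$ and $F(A)=A_+^p$. Work in an orthonormal eigenbasis $(e_a)$ of $A$, with eigenvalues $\lambda_a$. By the Daleckii–Krein formula [22, Theorem V.3.3], $F$ is continuously differentiable. Its derivative $F'[E]$ in a symmetric direction $E$ multiplies $E_{ab}$ by the divided difference of $\lambda\mapsto\lambda_+^p$ at $\lambda_a$ and $\lambda_b$.

Let $\Lambda$ be the diagonal matrix of positive eigenvalues, so that $\|\Lambda\|_p=1$. Split $F'[E]$ into four blocks according to whether the eigenvalues are positive.

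The block with both eigenvalues nonpositive is zero. The block with both positive is $\sum_{j=0}^{p-1}\Lambda^jE_{++}\Lambda^{p-1-j}$. By Hölder's inequality for Schatten norms, its nuclear norm is at most $p\|E\|_p$.

If $\lambda_a>0\ge\lambda_b$, the divided difference is $\lambda_a^p/(\lambda_a-\lambda_b)\in(0,\lambda_a^{p-1}]$. The nuclear norm of a matrix is at most the sum of the lengths of its rows. So this block has nuclear norm at most
$$\sum_{a:\lambda_a>0}\lambda_a^{p-1}\|Ee_a\|_2\le\Big(\sum_a\langle e_a,E^2e_a\rangle^{p/2}\Big)^{1/p}\le\|E\|_p ,$$
by Hölder's inequality and then Jensen's inequality. The fourth block is its transpose. Hence $\|F'[E]\|_1\le(p+2)\|E\|_p$.

By the implicit function theorem, $c(\Theta)$ is continuously differentiable. The derivative of $Z$ in direction $E$ is $F'[E]-c'[E]\,pA_+^{p-1}$, and it has trace zero. The subtracted matrix is semidefinite, so its nuclear norm equals $|\operatorname{tr}F'[E]|\le\|F'[E]\|_1$. Integrating along the segment from $\Theta$ to $\Theta'$ proves the lemma. ∎

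*Proof of Theorem 3.1(a).* Let $\mathcal H(g)=\begin{pmatrix}0&g\\g^\top&0\end{pmatrix}$. The algorithm computes
$$Z_t=Z\Big(-\eta\sum_{s<t}\mathcal H(h_s)\Big)$$
and plays twice its upper right block as $x_t$. Then $\langle g,x_t\rangle=\langle\mathcal H(g),Z_t\rangle\le\|g\|_\infty$ for every $g$, so $x_t\in K$. Moreover,
$$\min_{y\in K}\langle g,y\rangle=-\|g\|_\infty=\min_{Z\in\mathcal Z}\langle\mathcal H(g),Z\rangle .$$
It therefore suffices to bound the regret of the $Z_t$ for the linear losses $\mathcal H(g_t)$. By (2), (3) and Lemma 3.2, this is at most
$$\frac1\eta+2(p+2)\,\eta\sum_t\|\mathcal H(E_t)\|_p .\tag4$$

Consider one term $e=P_Ag_s$ of (3). Erasing entries does not increase the Frobenius norm, so $\|e\|_2^2\le n$. Within each strip, $e$ is a submatrix of $g_s$ padded with zero rows, and so has spectral norm at most 1. Summing over the strips gives $ee^\top\preceq kI$. Therefore
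$$\|\mathcal H(e)\|_p^p=2\|e\|_p^p\le2n\,k^{(p-2)/2}\le2m\,k^{p/2}.$$

Take $p=\lceil\log_2m\rceil+2$, so that $\|\mathcal H(e)\|_p\le2\sqrt k$. There are at most $D$ such terms, and (4) is at most $1/\eta+4(p+2)\eta\sqrt k\,D$. The best $\eta$ gives $4k^{1/4}\sqrt{(p+2)D}$. The regret is also at most $2T$. ∎

**Many hidden experts** For the lower bound, we find about $m$ submatrices, on disjoint rows and columns, that each behave like Example 2.4 under a single sign change.

*Proof of Theorem 3.1(b).* Let $b=\lfloor n/m\rfloor$. Give each shard an independent uniform sign, and let $S$ be the matrix in which each entry carries the sign of its shard. The corresponding sign change is the entrywise product $Ug=S\circ g$. Permute the rows and columns independently and uniformly, and let $S_1,\dots,S_m$ be the first $m$ diagonal $b\times b$ blocks of the permuted matrix.

For each block,
$$\|S_\alpha\|_4^4=\sum_{a,a',c,c'}S_{ac}S_{ac'}S_{a'c}S_{a'c'},$$
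where $a,a'$ range over its rows and $c,c'$ over its columns. At most $2b^3$ terms have $a=a'$ or $c=c'$. Any other term has mean zero over the signs unless $(a,c)$ shares a shard with one of the other three entries. Over the permutations, this has probability at most $3(m-1)/(n-1)\le3m/n$. Hence
$$\mathbf E\|S_\alpha\|_4^4\le2b^3+3b^4m/n\le5b^3 .$$

Fix signs and permutations with $\sum_\alpha\|S_\alpha\|_4^4\le5mb^3$. Call a block *good* if $\|S_\alpha\|_4^4\le10b^3$. There are $r\ge m/2$ good blocks. For each of them, Hölder's inequality gives
$$\|S_\alpha\|_1\ge\frac{\|S_\alpha\|_2^3}{\|S_\alpha\|_4^2}\ge\frac{b^{3/2}}{\sqrt{10}} .$$

Choose an orthogonal matrix $G_\alpha$ with $\langle G_\alpha,S_\alpha\rangle=\|S_\alpha\|_1$. Define two matrices supported on block $\alpha$. The first is $v_\alpha=(S_\alpha\circ G_\alpha)/\sqrt b$. The second, $y_\alpha\in K$, has every entry of the block equal to $1/b$. Then
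$$\|v_\alpha\|_\infty\le\|v_\alpha\|_2=1,\qquad\|Uv_\alpha\|_\infty=\frac1{\sqrt b},\qquad\langle v_\alpha,y_\alpha\rangle\ge\frac1{\sqrt{10}} .$$
The blocks occupy disjoint rows and columns. So every signed sum of the $v_\alpha$ satisfies the hypotheses of Lemma 2.3 with $\lambda=\sqrt b$.

Take $\ell$ and $N$ from that lemma with $d=\lfloor D/T\rfloor$, and put $q=\min\{N,1+\lfloor\log_2r\rfloor\}$. Label $2^{q-1}$ good blocks by the distinct patterns $\chi_\alpha\in\{\pm1\}^q$ whose first entry is 1. For each $j\in[q]$, use the vector $\sum_\alpha\chi_\alpha(j)v_\alpha$ in $\lfloor N/q\rfloor$ phases. Use zero in the remaining phases.

Let $R_j$ be the sum of the random signs in the $j$th group of phases. One of the patterns $\pm\chi_\alpha$ agrees with the signs of all the $R_j$. Using the corresponding point $\pm y_\alpha$ and then (1), the expected regret is at least
$$\frac{\ell}{3\sqrt{10}}\sum_{j=1}^q\mathbf E|R_j|\ \ge\ \frac\ell3\sqrt{\frac{qN}{60}} .$$
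If $q=N$, this is $\Omega(\ell N)=\Omega(T)$. Otherwise $q\ge\frac13\log_2 2m$, and the bound is
$$\Omega\big(\sqrt{q\ell T}\big)=\Omega\Big(\sqrt{T\min\{d\sqrt b,\,T\}\log 2m}\Big)=\Omega(\rho).\qquad∎$$

**Other bases** One could also store the gradient in a Fourier basis, a random basis, or a basis that is not orthogonal. This improves on row segments by at most a factor $O(\sqrt{\log 2m})$, and so by only a constant when $m=1$.

**Proposition 3.3.** *Every layout of $\mathbb R^{n\times n}$ whose shards have dimension at most $m$ has $\kappa\ge\frac18\sqrt{n/m}$ for the spectral norm. Consequently, for $T\ge 2$ and $D\ge2T$, its minimax regret on $K$ is $\Omega(\min\{T,(n/m)^{1/4}\sqrt D\})$.*

*Proof.* Let $G$ have independent standard Gaussian entries, and let $u,v\in\{\pm1\}^n$ be uniform, all independent. Since $\|uv^\top\|_1=n$, choosing the best sign for each shard gives
$$\sum_i\big|\langle P_iG,uv^\top\rangle\big|\le\kappa n\|G\|_\infty .$$
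The right side has expectation at most $2\kappa n^{3/2}$, because $\mathbf E\|G\|_\infty\le2\sqrt n$ [23].

Over $G$, the $i$th term on the left has expectation $\sqrt{2/\pi}\,\|P_i^*(uv^\top)\|_2$, where $P_i^*$ is the adjoint. Apply (1) first to $v$ and then to $u$. This gives $\mathbf E\|P_i^*(uv^\top)\|_2\ge\frac13\|P_i\|_{\rm HS}$, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm of an operator on $\mathbb R^{n\times n}$.

Since $P_i$ is the identity on its range, $\|P_i\|_{\rm HS}\ge\sqrt{\operatorname{rank}P_i}\ge\operatorname{rank}P_i/\sqrt m$. The ranks sum to $n^2$, so
$$\kappa\ge\tfrac16\sqrt{2/\pi}\,\sqrt{n/m}\ge\tfrac18\sqrt{n/m}.$$
The regret bound follows from Theorem 2.2(b). ∎

## 4 Better lazy than greedy

We now turn to the Euclidean norm, with one coordinate per shard and $\|g_t\|_2\le1$. Let $K$ have diameter at most 2, and let every delay be at most $d$. Here $\kappa=1$. With the regularizer $\frac12\|x-x_1\|_2^2$, mirror descent is lazy gradient descent, and Theorem 2.2(a) bounds its regret by $O(\sqrt{dT})$.

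The greedy algorithm `online-gradient-descent` [24] projects after every update:
$$x_{t+1}=\pi_K(x_t-\eta h_t).$$
For whole gradients, it has the same guarantee [1, Theorem 2.1]. Its position, however, depends on the order in which the pieces arrive, and the adversary can exploit this.

**Theorem 4.1.** *Let $8\le d\le T$, and consider the Euclidean setting above.*

*(a) For every $\eta>0$, `online-gradient-descent` has regret $O(1/\eta+\eta dT\log^2d)$.*

*(b) For every $\eta>0$, there are a domain of dimension at most $d$, a starting point, and a sequence of linear losses and delays on which it has regret $\Omega(\min\{T,\ 1/\eta+\eta dT\log^2d\})$.*

*Hence the best step size that depends only on $d$ and $T$ has worst-case regret $\Theta(\min\{T,\sqrt{dT}\log d\})$.*

In the hard example, all losses are minimized at the same vertex of $K$. The torn pieces drive the iterate around the opposite face, and it never leaves that face. The domain may be translated so that the starting point is the origin.

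The upper bound uses dyadic chaining in the manner of Rademacher and Menshov.

*Proof of Theorem 4.1(a).* Write $\|\cdot\|$ for the Euclidean norm. The optimality condition for the projection gives, for every $y\in K$,
$$\eta\langle h_t,y-x_{t+1}\rangle\ge\langle x_{t+1}-x_t,\,x_{t+1}-y\rangle\ge\tfrac12\big(\|x_{t+1}-y\|^2-\|x_t-y\|^2\big).\tag5$$

For an interval of rounds $I=[a,b)$, let $h_I=\sum_{t\in I}h_t$ and
$$W(I)=\eta\sum_{t\in I}\langle h_t,x_a-x_{t+1}\rangle.$$
By (5), $\|x_b-x_a\|^2\le2W(I)$. If $I'$ immediately follows $I$, then
$$W(I\cup I')=W(I)+W(I')+\eta\langle h_{I'},x_a-x_b\rangle\le W(I)+W(I')+\eta\|h_{I'}\|\sqrt{2W(I)} .\tag6$$

Fix $I$ with $|I|\le d$. At most $2d$ gradients have pieces arriving during $I$, and the pieces of any one gradient are orthogonal. By Minkowski's inequality, every family of disjoint intervals $J\subseteq I$ satisfies $(\sum_J\|h_J\|^2)^{1/2}\le2d$.

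Partition $I$ into consecutive intervals of length $2^j$, the last possibly shorter, and let $W_j$ be the sum of $W$ over these intervals. Since $\|x_{t+1}-x_t\|\le\eta\|h_t\|$, we have $W_0\le(2\eta d)^2$. By (6) and Cauchy–Schwarz,
$$W_{j+1}\le W_j+2\eta d\sqrt{2W_j}\le\big(\sqrt{W_j}+2\eta d\big)^2 .$$
With $\Gamma=1+\lceil\log_2d\rceil$, it follows that
$$W(I)\le(2\eta d\Gamma)^2,\qquad\|x_b-x_a\|\le3\eta d\Gamma .\tag7$$

Now partition $[T]$ into windows $I_i=[a_i,a_{i+1})$ of length $d$, the last possibly shorter. Let $B_i$ be the sum of the pieces outstanding after window $i$. Then $\|B_i\|\le d$, and both $B_0$ and the final $B_i$ are zero. We have
$$\sum_t\langle g_t,x_t-y\rangle=\sum_i\sum_{t\in I_i}\langle g_t,x_t-x_{a_i}\rangle+\sum_i\langle B_i-B_{i-1},x_{a_i}-y\rangle+\sum_i\langle h_{I_i},x_{a_i}-y\rangle .$$

By (7), the first sum is at most $3\eta d\Gamma T$. The second equals $\sum_i\langle B_i,x_{a_i}-x_{a_{i+1}}\rangle$ and has the same bound. By (5) and (7), the third is
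$$\sum_t\langle h_t,x_{t+1}-y\rangle+\frac1\eta\sum_iW(I_i)\le\frac2\eta+8\eta dT\Gamma^2 .$$
Convexity of the losses completes the proof. ∎

**A closed orbit** For the lower bound, we construct points $z_t$ such that a push along the $t$th coordinate, followed by a projection, carries $z_{t-1}$ to $z_t$. Index the coordinates of $\mathbb R^k$ by $\mathbb Z_k$, and let $\mathbf 1$ be the all-ones vector.

**Lemma 4.2.** *For every even $k\ge2$, there are vectors $z_t\in\mathbb R^k$ $(t\in\mathbb Z_k)$ orthogonal to $\mathbf 1$, and a number $\mu=\Omega(\log^2k)$, with the following properties. Put $\nu_t=z_{t-1}+e_t-\mathbf 1/k-z_t$. Then for all $s$ and $t$,*
$$\langle\nu_t,z_s\rangle\le\langle\nu_t,z_t\rangle=\mu,\qquad\|z_t-z_s\|^2\le2k\mu,\qquad\|z_t\|^2\le2k\mu .$$

*Proof.* Let $|j|$ be the distance from $j$ to 0 on the cycle $\mathbb Z_k$. Put $\zeta(j)=\ln^2(1+|j|)$, and let $\bar\zeta$ be its mean. At least half of the residues have $|j|\ge k/4$, so $\bar\zeta=\Omega(\log^2k)$. For an absolute constant $c>0$ chosen below, define
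$$z_t(j)=c\big(\bar\zeta-\zeta(j-t)\big).$$
These vectors are orthogonal to $\mathbf 1$ and sum to zero. Let $\delta(j)=\zeta(j+1)-\zeta(j)$ and $A(u)=\sum_{j\in\mathbb Z_k}\delta(j)\zeta(j+u)$. Then
$$\langle z_t-z_{t-1},\,z_t-z_s\rangle=c^2\big(A(t-s)-A(0)\big).\tag8$$

We claim that $|A(u)|=O(\ln^2 3v)$, where $v=|u|+1$. Since $\delta(-1-j)=-\delta(j)$, pairing the terms gives
$$A(u)=\sum_{i=1}^{k/2}\delta(i-1)\big(\zeta(u+i-1)-\zeta(u-i)\big).$$
Here $0\le\delta(i-1)\le2\ln(1+i)/i$. By the triangle inequality on the cycle, both $1+|u+i-1|$ and $1+|u-i|$ lie between $\max\{1,v-i,i-v\}$ and $v+i$. Hence
$$|A(u)|\le4\sum_{i\ge1}\frac{\ln^2(v+i)}{i}\,r_i,\qquad r_i=\ln\frac{v+i}{\max\{1,v-i,i-v\}} .$$
We bound this sum in three ranges.

- For $i\le v/2$, we have $r_i\le4i/v$. These terms sum to at most $2\ln^2 3v$.
- For $v/2<i<2v$, we have $1/i\le2/v$. The $r_i$ in this range sum to at most $\ln 3v+2\sum_{j=1}^v\ln(3v/j)=O(v)$. These terms sum to $O(\ln^23v)$.
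- For $i\ge2v$, we have $r_i\le4v/i$. These terms sum to at most $4v\sum_{i\ge2v}\ln^2(2i)/i^2=O(\ln^23v)$.

This proves the claim. It follows that $|A(u)-A(0)|\le C\zeta(u)$ for all $u$ and an absolute constant $C$. Take $c=1/(2C)$. Then (8) has absolute value at most $\frac c2\zeta(t-s)$, and
$$\langle\nu_t,z_t-z_s\rangle=c\,\zeta(t-s)-\langle z_t-z_{t-1},z_t-z_s\rangle\ge\tfrac c2\,\zeta(t-s)\ge0 .$$
By cyclic symmetry, $\mu=\langle\nu_t,z_t\rangle$ does not depend on $t$. Averaging the last display over $s$ gives $\mu\ge c\bar\zeta/2$.

Finally,
$$\|z_t-z_s\|^2-\|z_{t-1}-z_s\|^2\le2\langle z_t-z_{t-1},z_t-z_s\rangle\le c\,\zeta(t-s).$$
Summing along the cycle from $s$ gives $\|z_t-z_s\|^2\le ck\bar\zeta\le2k\mu$. The same bound holds for $\|z_t\|^2$, because the $z_s$ have mean zero. ∎

*Proof of Theorem 4.1(b).* First take $K=[0,1]$, $x_1=1$ and $g_t=1$, with immediate feedback. The regret is $\Omega(\min\{T,1/\eta\})$. It remains to force regret $\Omega(T\min\{1,\eta d\log^2d\})$, after which we use whichever instance is worse.

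If $\eta>1/2$, take $K=[0,1/2]$, $x_1=0$ and $g_t=(-1)^t$, again with immediate feedback. The algorithm pays $1/2$ in every even round and nothing in odd rounds. The point 0 pays nothing, so the regret is $\Omega(T)$.

Suppose $\eta\le1/2$. Let $k$ be the largest even integer that is at most $\min\{d/4,1/\eta\}$, and apply Lemma 4.2. Choose $\alpha\in(0,1/2]$ so that
$$\gamma:=\eta\alpha^2k\mu=\min\{1/2,\ \eta k\mu/4\}.$$
Put $\beta=\eta\alpha\sqrt k$, so that $\beta^2\mu=\eta\gamma$. In $\mathbb R^k\times\mathbb R$, define
$$X_j=(\beta z_j,\,1),\qquad K=\operatorname{conv}\{0,X_1,\dots,X_k\},\qquad x_1=X_0=X_k .$$
Since $2k\mu\beta^2=2\eta k\gamma\le1$, the diameter of $K$ is at most $\sqrt2$.

The gradient is $(-\alpha\mathbf 1/\sqrt k,\,0)$ in odd rounds and $(\alpha\mathbf 1/\sqrt k,\,\gamma)$ in even rounds. Both have norm at most 1. Group the rounds into periods of length $2k$. The feedback from each period arrives during the next one. At the end of round $2j$ of that next period, for $j\in[k]$, the adversary delivers

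- coordinate $j$ of all $k$ odd-round gradients, and
- the whole of the $j$th even-round gradient.

The last coordinate of each odd-round gradient is zero and is delivered at once. Every delay is at most $4k\le d$.

The $j$th delivery moves the unprojected point by $\big(\beta(e_j-\mathbf 1/k),\,-\eta\gamma\big)$. Starting from $X_{j-1}$, it reaches $X_j+N_j$, where $N_j=(\beta\nu_j,\,-\eta\gamma)$. By Lemma 4.2,
$$\langle N_j,\,0-X_j\rangle=\eta\gamma-\beta^2\mu=0,\qquad\langle N_j,\,X_s-X_j\rangle=\beta^2\langle\nu_j,z_s-z_j\rangle\le0 .$$
Thus $N_j$ is an outer normal of $K$ at $X_j$, and the projection returns $X_j$. By induction, the algorithm only ever plays the points $X_j$.

Because $z_j$ is orthogonal to $\mathbf 1$, the algorithm pays $\gamma$ in each even round and nothing in odd rounds. The vertex 0 pays nothing, so the regret is $\gamma\lfloor T/2\rfloor$. If $d/4\le1/\eta$, then $k\ge\max\{2,d/8\}$ and $\gamma=\Omega(\min\{1,\eta d\log^2d\})$. Otherwise $\eta k\ge1/2$ and $\gamma=\Omega(1)$. ∎
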